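# Multilevel Sampling of Pareto Sets by Dominance Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze box methods for multiobjective optimization which use only Pareto dominance between random test points. There are $n$ variables and a fixed number $k$ of objectives with Lipschitz gradients, where $2\le k\le n$. First, we prove that the sampling algorithm of Dellnitz, Schütze, and Hestermeyer keeps an expected number of boxes which is polynomial in $n$ and in the inverse box size. This holds for strongly convex objectives and, with high probability, for any objectives after a small random linear perturbation. Second, we study a variant which samples all box levels around each nondominated point, assuming that a starting point strictly dominates the boundary region of the domain. For strongly convex objectives, it approximates the entire Pareto front to accuracy $\varepsilon$, with high probability, using $\mathrm{poly}(n)\,\varepsilon^{-(k-1)}$ expected evaluations up to logarithms. The exponent $k-1$ is optimal. For almost every linear and quadratic perturbation of a real-analytic, possibly nonconvex problem, the variant converges almost surely to the closure of the global Pareto set and attains the same exponent asymptotically at almost every point of the front. The polynomial bounds also involve the smoothness, convexity, and perturbation parameters.

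**Key Words.** Multiobjective optimization, Pareto sets, subdivision techniques, derivative-free methods, smoothed analysis.

## 1. Introduction

An engineer who balances several criteria can often tell whether one design beats another in every respect, even when no derivatives and no common scale are available. It is natural to ask how much of the set of optimal compromises can be found from such comparisons, and at what cost.

Formally, a multiobjective optimization problem is given by a map $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$. A point $x$ dominates $y$ if $f_i(x)\le f_i(y)$ for all $i$ and $F(x)\ne F(y)$. The points which are not dominated form the Pareto set, and its image is the Pareto front.

Dellnitz, Schütze, and Hestermeyer (Ref. 1) cover the Pareto set by increasingly fine boxes. Their convergence theory concerns a gradient-based method aimed at the substationary points. For the global Pareto set, they propose a sampling algorithm, which keeps a box if it contains a nondominated test point. This is a branch and bound method without bounds, and Ref. 1 gives no convergence or complexity result for it. Its authors remark that the selection gains robustness as $k$ grows, and they leave the cost in high dimensions as a problem for future work.

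Dominance is also the basis of many evolutionary and direct search methods; see Ref. 2 for an early convergence result and Ref. 3 for complexity bounds based on comparisons. The number of stored points is commonly controlled by a grid in image space (Ref. 4) or by a sufficient decrease test (Ref. 5), both of which need function values. The bounds of Ref. 5 concern the criticality of one iterate. The multilevel method of Ref. 6 has a finite-time bound for the entire front, but only down to a problem-dependent constant. For binary problems with randomly perturbed linear objectives, the expected number of Pareto points is polynomial (Refs. 7–8).

In this article, we show that dominance alone suffices. Let $k$ be fixed, $2\le k\le n$, and let the gradients be Lipschitz continuous.

(i) Selection by dominance limits its own size. Under a condition which we call thinness, the sampling algorithm keeps polynomially many boxes in expectation (Theorem 3.1). Thinness holds for strongly convex problems and, with high probability, for every problem after a random linear perturbation.

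The next results concern a variant which samples boxes of all levels around each nondominated point. They assume that a starting point strictly dominates the boundary region of the domain.

(ii) For thin problems which are convex, or analytic and started close enough to the front, the entire front is approximated with high probability at an expected cost polynomial in $n$, $1/\varepsilon$, and the size of the starting set (Theorem 4.1).

(iii) For strongly convex problems, this cost is $\mathrm{poly}(n)\,\varepsilon^{-(k-1)}$ up to logarithms (Theorem 4.2). In general, $\varepsilon^{-(k-1)}$ is already the order of the number of points needed to represent the answer.

(iv) For almost every perturbation of an analytic problem, the method converges almost surely to the closure of the global Pareto set, and it attains the exponent $k-1$ asymptotically at almost every point of the front (Theorem 4.3).

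With gradients, weighted sums give polynomial bounds in the strongly convex case. The point of (iii) is that neither gradients nor function values are needed. We know of no earlier bound for the entire front, based on dominance alone, which is polynomial in $n$ and has the optimal exponent.

Several ingredients come from elsewhere. Sampling at all dyadic radii is used for one objective in Ref. 9. Counting diagonal chains of cubes goes back to Ref. 10. Lemma 4.2 adapts the Łojasiewicz–Kurdyka argument (Ref. 11), and Lemma 4.3 uses the augmented Lagrangian of Ref. 12.

The article is organized as follows. Section 2 contains the setting and the algorithms. Section 3 bounds the number of boxes and quantifies the remark of Ref. 1 on robustness. Section 4 proves the convergence results, and Section 5 gives examples concerning their sharpness.

## 2. Theoretical Background

### 2.1. Pareto Optimality

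Throughout, $2\le k\le n$, $Q=[0,1]^n$, and $Q'=[-1,2]^n$. Boxes are axis-parallel. Inequalities between vectors and positive parts $v_+$ are taken componentwise. We write $\mathbf 1=(1,\dots,1)$, $\Sigma$ for the unit simplex in $\mathbb R^k$, and $h$ for the Hausdorff distance. The Pareto set of $F$ relative to $Q$ is denoted by $P$.

Let $q(x)$ be the shortest vector in the convex hull of $\nabla f_1(x),\dots,\nabla f_k(x)$. Then $\langle\nabla f_i(x),q(x)\rangle\ge|q(x)|^2$ for all $i$. The zeros of $q$ are the substationary points. They include all Pareto points in the interior of $Q$.

Let $A_0\subset Q$ be a finite, nonempty starting set. We always assume (A1) below, and we assume (A2) whenever Algorithm 2.2 is used.

**(A1)** The number $\Lambda\ge2$ bounds $n$, $|A_0|$, and the norms and Lipschitz constants of the $\nabla f_i$ on $Q'$.

**(A2)** Some $x_0\in A_0$ satisfies $F(x_0)<F(y)$ for all $y\in Q'\setminus\operatorname{int}Q$.

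For an unconstrained problem with coercive objectives, (A2) holds after an affine change of variables.

The letters $C,c$ denote positive constants depending only on $k$, and $K$ denotes a number of the form $\Lambda^C$. They may change from line to line unless they carry a subscript. Thus, $K$ is polynomial in the dimension and in the data.

**Definition 2.1.** For $u\in\mathbb R^k$, let $g_u(x)=\max_i(f_i(x)-u_i)$. The *error* of a finite set $A\subset Q$ and its *error at $u$* are
$$e(A)=\max_{p\in Q}\min_{x\in A}|(F(x)-F(p))_+|,\qquad e(A,u)=\min_A g_u-\min_Q g_u .$$

If $e(A)\le\varepsilon$, then each Pareto point is matched by a point of $A$ up to $\varepsilon$ in every objective. The number $e(A,u)$ measures the gap between the attained front and the true front along the line $u+\mathbb R\mathbf 1$.

### 2.2. Sampling Algorithms

The first algorithm is Algorithm 4.3 of Ref. 1 with random test points. It starts from a partition $\mathcal B_0$ of $Q$ into congruent cubes, for instance $\mathcal B_0=\{Q\}$.

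**Algorithm 2.1.**

*Step 1. Subdivision.* Bisect each box of $\mathcal B_{t-1}$, using the coordinates cyclically.

*Step 2. Selection.* Draw $N$ independent uniform test points in each new box. Let $\mathcal B_t$ consist of the boxes containing a test point which no other test point dominates.

A box which is discarded here is lost for good. The second algorithm repairs such losses, in the spirit of the recovering algorithm of Ref. 1, by searching around the retained points. It uses a nondecreasing sequence of depths $\ell_t\in\{1,2,\dots\}$.

**Algorithm 2.2.**

*Step 1. Boxes.* For each $x\in A_{t-1}$ and $j=0,\dots,\ell_t$, form the box $x+[-2^{-j},2^{-j}]^n$.

*Step 2. Selection.* Draw $\ell_t^2$ independent uniform test points in each box. Let $A_t$ consist of the nondominated points among these test points and $A_{t-1}$.

Let $T_t$ be the number of test points used up to time $t$. By (A2), $A_t\subset Q$, and all boxes lie in $Q'$. For every point $y$ evaluated up to time $t$, some $z\in A_t$ satisfies $F(z)\le F(y)$. Both algorithms access $F$ only through dominance tests.

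### 2.3. Auxiliary Results

An isotropic logconcave density on $\mathbb R^k$ is at least $2^{-8k}$ on the ball of radius $1/9$ about the origin (Ref. 13, Theorem 5.14). Let $\xi$ be uniform in $[-1,1]^n$, and let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace $V$. Since $\sqrt3\,\Pi\xi$ is isotropic and logconcave,
$$\Pi\xi\text{ has density at least }2^{-8k}\text{ on }\{v\in V:|v|\le3\rho\},\qquad\rho:=1/48. \tag{1}$$

If $F$ is real analytic on $\mathbb R^n$, its restrictions to boxes are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts (Ref. 14).

(D1) Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections, and curve selection holds.

(D2) A definable curve on $(0,s_0)$ is $C^1$ with monotone coordinates near $0$. A definable function on a Euclidean space is $C^2$ outside a closed null set.

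(D3) If $S\subset\mathbb R^n$ is bounded and definable with $\dim S<n$, then its intersection with any ball of radius $r$ is covered by $O((r/\sigma)^{n-1})$ balls of radius $\sigma\le r$. The constant depends only on $S$ (Ref. 15, Chapter 5).

## 3. Number of Boxes

### 3.1. Thin Problems

**Definition 3.1.** Let $1\le\gamma\le k$ and $\kappa\ge1$. The map $F$ is *$\gamma$-thin with constant $\kappa$* if
$$\operatorname{vol}\{x\in B:|q(x)|\le\sigma\}\le\kappa\sigma\delta^{-\gamma}\operatorname{vol}B$$
for all $\sigma,\delta\in(0,1]$ and all boxes $B\subset Q'$ with sides of length at least $\delta$.

It suffices to check boxes with sides in $[\delta,2\delta]$, and $\sigma\le\delta$. When $F$ is assumed to be thin, we enlarge $\Lambda$ so that $\kappa\le\Lambda$. We call $F$ *strongly convex* if
$$\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge|x-y|^2/\Lambda\qquad\text{for all }i\text{ and all }x,y\in Q'.$$

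**Proposition 3.1.** Let $m=n-k+1$ and $F_a(x)=F(x)+\langle a,x\rangle\mathbf 1$.

(a) Let $\varsigma,\beta\in(0,1]$, and let $a$ be uniform in $[-\varsigma,\varsigma]^n$. With probability at least $1-\beta$, the map $F_a$ is $(n/m)$-thin with constant $(2\Lambda)^{k-1}(18/\varsigma)^k/\beta$.

(b) If $F$ is strongly convex, it is $1$-thin with constant $K$.

(c) If $F$ is analytic, then for almost every $a$ the map $F_a$ is $1$-thin with a finite constant.

**Proof.** We use twice that $n/m\le k$ and that a number in $[0,1]$ is at most its $m$th root.

(a) Give $Q'\times\Sigma$ the product of Lebesgue measure and the uniform probability. Let $\nu$ be its image under $(x,\alpha)\mapsto-\sum\alpha_i\nabla f_i(x)$, so that $\nu$ has mass $3^n$. By the Hardy–Littlewood maximal inequality, whose constant is at most $3^n$, with probability at least $1-\beta$ we have
$$\nu(\{y:|y-a|\le2\sigma\})\le\beta^{-1}(18\sigma/\varsigma)^n\qquad\text{for all }\sigma>0.$$
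Suppose that $|\sum\alpha_i\nabla f_i(x)+a|\le\sigma\le1$, and put $s=\sigma/(2\Lambda)$. The same expression is at most $2\sigma$ for all weights in $(1-s)\alpha+s\Sigma$, a set of probability $s^{k-1}$. Hence, for $F_a$,
$$\operatorname{vol}\{x\in Q':|q(x)|\le\sigma\}\le\beta^{-1}(2\Lambda)^{k-1}(18/\varsigma)^n\sigma^m .$$
Divide by $\operatorname{vol}B\ge\delta^n$ and take the $m$th root.

(b) Let $B$ have center $x_B$ and sides in $[\delta,2\delta]$. Put $R=2\sqrt n\,\delta$, and let $\sigma\le\delta$. The norm
$$\|w\|=\Big|\sum w_i\nabla f_i(x_B)\Big|+\Lambda R\sum|w_i|$$
on $\mathbb R^k$ bounds $|\sum w_i\nabla f_i(x)|$ for all $x\in B$. Consider the weights $\alpha\in\Sigma$ such that $|\sum\alpha_i\nabla f_i(x)|\le\sigma$ for some $x\in B$. They satisfy $\|\alpha\|\le3\Lambda R$ and lie in a space of dimension $k-1$. So they have a $\sigma$-net of at most $(13\Lambda R/\sigma)^{k-1}$ elements of $\Sigma$.

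For each element $\alpha$ of the net, the set $\{x\in B:|\sum\alpha_i\nabla f_i(x)|\le2\sigma\}$ has diameter at most $4\Lambda\sigma$. These sets cover $B\cap\{|q|\le\sigma\}$. The relative volume of that set is therefore at most $(26\Lambda\sqrt n)^{k-1}(4\Lambda)^n(\sigma/\delta)^m$. Take the $m$th root.

(c) By Sard's theorem, for almost every $a$ the origin is a regular value of $H(x,\alpha)=\sum\alpha_i\nabla f_i(x)+a$ on $\mathbb R^n\times\{\sum\alpha_i=1\}$. If $H$ has no zero in $Q'\times\Sigma$, the claim is immediate. Otherwise, by the submersion theorem and compactness, each point of $Q'\times\Sigma$ lies within $O(|H|)$ of a fixed bounded definable part of $H^{-1}(0)$. The projection $S$ of this part to $\mathbb R^n$ has dimension at most $k-1<n$, and $\operatorname{dist}(x,S)=O(|q(x)|)$ on $Q'$. Now (D3) gives $\operatorname{vol}(B\cap\{|q|\le\sigma\})=O(\sigma\delta^{n-1})$. □

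### 3.2. Size of the Selection

A nondominated test point either improves the front of the other points by a definite amount, or it falls into a narrow layer next to that front. We show that the first case occurs for few points and that the second is unlikely.

**Lemma 3.1.** Let $F$ be $\gamma$-thin, and let $\theta,\delta\in(0,1]$. Let $X\subset Q'$ be a fixed finite set. Let $y_1,\dots,y_M$ be independent, each uniform in a box in $Q'$ with sides at least $\delta$. The expected number of $y_i$ which are nondominated in $X\cup\{y_1,\dots,y_M\}$ is at most
$$\theta M+K\theta^{-3(k-1)}\delta^{-2\gamma(k-1)} .$$

**Proof.** Put
$$\sigma=\frac{\theta\delta^\gamma}{2\Lambda},\qquad r=\frac{\sigma}{2\Lambda\sqrt n},\qquad\eta=\frac{\theta^3\delta^{2\gamma}}{64\Lambda^4}.$$
Let $U_i$ be the set of $v\in\mathbb R^k$ such that $F(z)\le v$ and $F(z)\neq v$ for some $z\in X\cup\{y_j:j\ne i\}$. This set is independent of $y_i$, and $U_i+\mathbb R^k_+\subset U_i$. The point $y_i$ is nondominated exactly when $F(y_i)\notin U_i$. Call $i$ *isolated* if $F(y_i)+\eta\mathbf 1\notin U_i$.

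Tile a cube containing $F(Q')$ by half-open cubes of side $\eta$. Group them into chains of translates by multiples of $\eta\mathbf 1$. There are at most $K\eta^{-(k-1)}$ chains. If $F(y_i)$ and $F(y_j)$ lie in one chain, then after possibly exchanging $i$ and $j$ we have $F(y_j)<F(y_i)+\eta\mathbf 1$. Thus, each chain accounts for at most one isolated index.

Every other nondominated $y_i$ lies in
$$Y=\{y:F(y)\notin U_i,\ F(y)+\eta\mathbf 1\in U_i\}.$$
It remains to show that $Y$ occupies a fraction at most $\theta$ of the box $B$ from which $y_i$ is drawn.

Cut $B$ into boxes with sides in $[r/2,r]$. Those contained in $\{|q|\le\sigma\}$ occupy a fraction at most $\theta/2$, by thinness. Any other small box $B_1$ contains a point $x$ with $|q(x)|>\sigma$. For $v=q(x)/|q(x)|$, we have $\langle\nabla f_j,v\rangle\ge\sigma/2$ on $B_1$ for all $j$. Hence, each line parallel to $v$ meets $Y\cap B_1$ in a set of diameter at most $2\eta/\sigma$. The projection of $B_1$ along $v$ has area at most $(2\sqrt n/r)\operatorname{vol}B_1$. By Fubini's theorem,
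$$\frac{\operatorname{vol}(Y\cap B_1)}{\operatorname{vol}B_1}\le\frac{4\sqrt n\,\eta}{\sigma r}=\frac{8n\Lambda\eta}{\sigma^2}\le\frac\theta2 .\qquad\square$$

**Theorem 3.1.** Let $F$ be $\gamma$-thin.

(a) In Algorithm 2.1, if the boxes at time $t$ have sides at least $\delta$, then
$$\mathbb E|\mathcal B_t|\le2^{-t}|\mathcal B_0|+KN^{3(k-1)}\delta^{-2\gamma(k-1)} .$$

(b) In Algorithm 2.2,
$$\mathbb E\,T_t\le K(t\ell_t^3)^{3k}\,4^{\gamma(k-1)\ell_t}.$$

**Proof.** We apply Lemma 3.1 at each time $s\le t$, conditionally on the past. Write $H$ for the second term in its bound.

(a) There are $2N|\mathcal B_{s-1}|$ test points. With $\theta=1/(4N)$, we get $\mathbb E|\mathcal B_s|\le\frac12\mathbb E|\mathcal B_{s-1}|+H$. Iteration gives the claim.

(b) There are at most $2\ell_t^3|A_{s-1}|$ test points. With $\theta=1/(2t\ell_t^3)$ and $\delta=2^{-\ell_t}$, we get
$$\mathbb E|A_s|\le(1+1/t)\,\mathbb E|A_{s-1}|+H.$$
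Hence, $\mathbb E|A_s|\le3(\Lambda+tH)$, and $\mathbb E\,T_t\le6t\ell_t^3(\Lambda+tH)$. □

**Remark 3.1.** A full partition has $\delta^{-n}$ boxes. By Proposition 3.1(a), after a random perturbation the exponent $n$ is replaced by $2(k-1)n/(n-k+1)$. This number is bounded in $n$ and tends to $2(k-1)$. No convexity is needed.

### 3.3. Robustness of the Selection

Let $F$ be $C^2$. Call $p\in\operatorname{int}Q$ a *regular Pareto point* if the following conditions hold:

- the only $x\in Q$ with $F(x)\le F(p)$ is $p$;
- $DF(p)$ has rank $k-1$, and $\alpha^TDF(p)=0$ for some $\alpha\in\Sigma$ with $\alpha>0$;
- the Hessian of $\alpha^TF$ at $p$ is positive definite on $\ker DF(p)$.

**Proposition 3.2.** Let $\mathcal K$ be a compact set of regular Pareto points, and let $N\ge2$. If the cubes of $\mathcal B_0$ have side $\delta_0$, then Algorithm 2.1 covers $\mathcal K$ at all times with probability $1-O(\delta_0^{(N-1)(k-1)})$. The constant depends on $F$, $\mathcal K$, and $N$.

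**Proof.** All estimates are uniform on $\mathcal K$, by compactness. For a large $M$, the function $\alpha^T(F-F(p))+M|F-F(p)|^2$ has zero gradient and positive definite Hessian at $p$. Thus, for $z$ near $p$,
$$|z-p|^2\le O(1)\big[\alpha^T(F(z)-F(p))+M|F(z)-F(p)|^2\big]. \tag{2}$$

Let $B$ be a box with sides in $[\delta,2\delta]$ containing $p\in\mathcal K$. Suppose that $z\in Q$ dominates $y\in B$. Then $F(z)\le F(p)+O(\delta)\mathbf 1$, so $z$ is near $p$ if $\delta$ is small. Moreover,
$$-O(|z-p|^2)\le\alpha^T(F(z)-F(p))\le O(\delta^2).$$
Since $\alpha>0$, we get $|F(z)-F(p)|=O(\delta+|z-p|^2)$, and (2) gives $|z-p|=O(\delta)$.

The nonnegative vector $F(y)-F(z)$ now has weighted sum $O(\delta^2)$. Therefore, $DF(p)(y-z)=O(\delta^2)$. For fixed $z$, this confines $y$ to a fraction $O(\delta^{k-1})$ of $B$. Only $O(1)$ test points lie within $O(\delta)$ of $p$.

The box $B$ is discarded only if each of its $N$ test points is dominated from another box. Conditionally on the test points of the other boxes, this has probability $O(\delta^{N(k-1)})$. By the implicit function theorem applied to $\alpha^TDF(x)=0$, the set $\mathcal K$ lies in finitely many Lipschitz images of a $(k-1)$-dimensional ball. So it meets $O(\delta^{-(k-1)})$ boxes. Summing over the boxes and the times gives a geometric series of the stated order. □

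Thus, the bound on the loss probability improves with $k$, as anticipated in Ref. 1. However, its constant may be exponential in $n$, and it says nothing about irregular points. For the entire front, we turn to Algorithm 2.2.

## 4. Convergence toward Pareto Sets

In this section, we consider Algorithm 2.2 under (A1) and (A2). A function on $\mathbb R^k$ is *nondecreasing* if it is so in each variable.

### 4.1. Simultaneous Descent

One iteration performs an approximate gradient step for all smooth nondecreasing scalarizations at once.

**Lemma 4.1.** Let $x\in A_{t-1}$, $\ell=\ell_t$, and $\delta=2^{-\ell}$. Except with conditional probability $C\exp(-c\ell^2)$, the following holds for all $G=\psi\circ F$ such that $\psi$ is nondecreasing and $C^1$ and $\nabla G$ is bounded and Lipschitz on $Q'$ with a constant $L\ge1$:
$$|\nabla G(x)|^2\le CnL\Big(G(x)-\min_{A_t}G+nL\delta^2\Big). \tag{3}$$

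**Proof.** Choose a $k$-dimensional space $V$ containing the $\nabla f_i(x)$, and a $1/4$-net of its unit sphere with at most $9^k$ points $w$. Write the test points of level $j$ around $x$ as $x+2^{-j}\xi$. By (1), except with the stated probability, for each $j$ and $w$ some $\xi$ satisfies $|\Pi\xi-\rho w|\le\rho/4$. Then, for each $g\in V$ and each level, some $\xi$ satisfies $\langle g,\xi\rangle\le-\rho|g|/2$.

Take $g=\nabla G(x)\in V$ and $s_*=\rho|g|/(2nL)\le1$. If $s_*<\delta$, then (3) is immediate. Otherwise, choose a radius $s=2^{-j}\in(s_*/2,s_*]$. The corresponding test point $y$ satisfies
$$G(y)\le G(x)-nL(ss_*-s^2/2)\le G(x)-\tfrac38nLs_*^2 .$$
Since $\psi$ is nondecreasing, $\min_{A_t}G\le G(y)$. □

### 4.2. Uniform Approximation of the Front

Put $\Gamma(x,p)=|(F(x)-F(p))_+|^2$. Its gradient is bounded and Lipschitz on $Q'\times Q'$ with constant $K$. The next lemma is a Łojasiewicz inequality for the error of a set.

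**Lemma 4.2.** If $F$ is analytic, there is $\varepsilon_0=\varepsilon_0(F)>0$ with the following property. Suppose that $p,x^0,\dots,x^n\in Q$ and $\Gamma(x^j,p)=w\le\varepsilon_0^2$ for all $j$. Then, for all convex weights $\lambda_j$,
$$w\le\sqrt n\,\Big(\sum_j\lambda_j|\nabla_x\Gamma(x^j,p)|+\Big|\sum_j\lambda_j\nabla_p\Gamma(x^j,p)\Big|\Big). \tag{4}$$
If the $f_i$ are convex, analytic or not, then (4) holds with $\varepsilon_0=\infty$.

**Proof.** In the convex case, $\Gamma(\cdot,p)$ is convex and vanishes at $p$. Hence, $w\le|\nabla_x\Gamma(x^j,p)|\,|x^j-p|$ for each $j$.

In the analytic case, suppose that (4) fails for arbitrarily small $w$. By (D1) and (D2), there are violating configurations $(p,x^j,\lambda_j)(w)$, for $0<w<w_0$, whose coordinates are $C^1$, bounded, and monotone. Differentiate $\Gamma(x^j(w),p(w))=w$, multiply by $\lambda_j$, and sum. This gives
$$1\le w\Big(\sum_j|(x^j)'(w)|+|p'(w)|\Big).$$
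The expression in parentheses is integrable on $(0,w_0)$, whereas $1/w$ is not. □

**Theorem 4.1.** Let $F$ be thin. Suppose that the $f_i$ are convex, or that $F$ is analytic and $e(A_0)\le\varepsilon_0(F)$. For $\varepsilon\in(0,1/2]$, there are a constant depth and a time $t$, depending only on $k,\Lambda,\varepsilon$, such that
$$\Pr(e(A_t)\le\varepsilon)\ge1-\varepsilon,\qquad\mathbb E\,T_t\le(\Lambda/\varepsilon)^C .$$

**Proof.** Use depth $\ell$ and $t=2^\ell$. By Theorem 3.1 and Lemma 4.1, inequality (3) holds at all times $s\le t$ and for all points of $A_{s-1}$, except with probability $K2^{C\ell}\exp(-c\ell^2)$. For $\ell\ge C\log\Lambda$, this is at most $2^{-\ell}$. We work on the good event.

Let $v_s=e(A_s)^2$ and $\Delta=v_{s-1}-v_s\ge0$, and assume that $v_s>0$. Choose $p\in Q$ with $\min_{A_s}\Gamma(\cdot,p)=v_s$. Put $\Phi=\min_{x\in A_{s-1}}\Gamma(x,\cdot)$, and let $\bar p$ maximize $\Phi-|\cdot-p|^2$ on $Q$. Since $\Phi(p)\ge v_s$ and $\Phi\le v_{s-1}$, we have
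$$w:=\Phi(\bar p)\in[v_s,v_{s-1}],\qquad|\bar p-p|^2\le\Delta .$$
By (A2), $\Phi$ vanishes on $\partial Q$, so $\bar p$ is interior. The optimality condition and Carathéodory's theorem give $x^0,\dots,x^n\in A_{s-1}$ and convex weights with
$$\Gamma(x^j,\bar p)=w,\qquad\sum_j\lambda_j\nabla_p\Gamma(x^j,\bar p)=2(\bar p-p).$$

Taylor's formula yields $\sum\lambda_j\Gamma(x^j,p)\le w+K\Delta\le v_s+K\Delta$. Applying (3) to $G=\Gamma(\cdot,p)$ at each $x^j$, we obtain
$$\sum_j\lambda_j|\nabla_x\Gamma(x^j,p)|^2\le K(\Delta+t^{-2}).$$
Replacing $p$ by $\bar p$ changes each gradient by at most $K\sqrt\Delta$. Now (4), applied at $\bar p$, gives
$$v_s^2\le K_0(v_{s-1}-v_s+s^{-2}),$$
where we may take $K_0\ge\max(1,v_0)$.

By induction, $v_s\le3K_0/s$. Indeed, a first violation at $s\ge2$ would imply
$$9K_0^2s^{-2}<K_0\big(3K_0/(s(s-1))+s^{-2}\big)\le7K_0^2s^{-2}.$$
Finally, choose the least $\ell\ge C\log\Lambda$ with $2^\ell\ge3K_0\varepsilon^{-2}$, and apply Theorem 3.1. □

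**Remark 4.1.** In the nonconvex case, finding a suitable $A_0$ is a global search, which can be exponentially expensive in $n$. The accuracy $\varepsilon_0$ required of it is independent of $\varepsilon$. Recall that $\Lambda\ge|A_0|$.

### 4.3. Refinement near Exposed Points

Descent with boxes of size $\delta$ locates a Pareto point up to a distance of order $\delta$, which allows an error of order $\delta$. The optimal rate requires an error of order $\delta^2$. It is achieved by a second mechanism: the retained points multiply along the front.

**Definition 4.1.** A point $p\in Q$ is *exposed at level* $b\in(0,\infty]$ if there is a nondecreasing $C^1$ function $\psi:\mathbb R^k\to\mathbb R$ with the following properties. Its gradient is $\Lambda$-Lipschitz, $|\nabla\psi(F(p))|\le\Lambda$, and $G=\psi\circ F$ satisfies $G(p)=0$ and, for $x\in Q'$,
$$|x-p|^2\le\Lambda G(x),\qquad|x-p|\le\Lambda|\nabla G(x)|\ \text{ if }G(x)\le b .$$

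**Proposition 4.1.** There is an integer $K_*\le\Lambda^C$ with the following property. Let $p$ be exposed at level $b$. Suppose that $\min_{A_t}G\le b$ and that the next $K_*\ell$ iterations have depth $\ell$. Then, except with conditional probability $K\exp(-c\ell^2)$, some $z\in A_{t+K_*\ell}$ satisfies
$$F(z)\le F(p)+K\ell^24^{-\ell}\mathbf 1 .$$

**Proof.** Put $\delta=2^{-\ell}$ and $J=DF(p)$. Note that $\nabla G(p)=0$ and $G(x)\le K|x-p|^2$.

*Descent.* Let $g$ and $g^+$ be the minima of $G$ over the retained points before and after an iteration. At a minimizer $x$, Definition 4.1 and (3) give
$$g\le K|\nabla G(x)|^2\le K(g-g^++\delta^2).$$
So $g^+\le(1-1/K)g+\delta^2$. After $K\ell$ iterations, we have $g\le K\delta^2$, and some retained point $x$ satisfies $|x-p|\le K_1\delta$.

*Translation.* Let $V$ be a $k$-dimensional space containing the rows of $J$. Say that $z$ *covers* $v\in V$ with tolerance $\tau$ if
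$$F(z)\le F(p)+\delta Jv+\tau\mathbf 1 .$$
Suppose that this holds with $z\in Q$, $|v|\le K_1+1$, and $\tau\ge\delta^2$. We claim that $|z-p|\le K\sqrt\tau$. For $\tau>1$, this is trivial. For $\tau\le1$, monotonicity and $\nabla\psi(F(p))^TJ=0$ give
$$G(z)\le\psi(F(p)+\delta Jv+\tau\mathbf 1)\le K(\tau+\delta^2+\tau^2)\le K\tau,$$
and the claim follows. For $\xi\in[-1,1]^n$, we deduce
$$F(z+\delta\xi)\le F(z)+\delta J\xi+K\delta\sqrt\tau\,\mathbf 1 .$$
Thus,
$$z+\delta\xi\ \text{ covers }\ v+\Pi\xi\ \text{ with tolerance }(\sqrt\tau+K_2\delta)^2. \tag{5}$$
Any point dominating $z+\delta\xi$ does the same, so selection does not destroy this property.

Put $v_0=\Pi(x-p)/\delta$ and $r=\max(k\ell,\lceil K_1/\rho\rceil)$. For $0\le j\le r$, let $D_j\subset V$ be the ball of radius $\rho$ about $(1-j/r)v_0$, and let $\tau_j=((j+1)K_2\delta)^2$. After enlarging $K_2\ge1$, the point $x$ covers every $v$ with $|v-v_0|\le\rho\delta$ with tolerance $\tau_0$. These $v$ form a fraction $\delta^k$ of $D_0$.

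*Doubling.* We show that, after $j$ further iterations, the retained points cover a fraction at least
$$\mu_j=\min(2^j\delta^k,1/8)$$
of $D_j$ with tolerance $\tau_j$. Assume this for some $j<r$. Choose a covered subset of $D_j$ of relative volume exactly $\mu=\mu_j$. Split it into disjoint Borel sets $Z_z$, where $Z_z$ is covered by the retained point $z$.

Take $M$ of the test points $z+\delta\xi_{z,i}$ in the smallest box around each $z$. By (5), the set
$$Z'=D_{j+1}\cap\bigcup_{z}\bigcup_{i\le M}(Z_z+\Pi\xi_{z,i})$$
is covered after the iteration with tolerance $\tau_{j+1}$. For $v\in D_{j+1}$, the set $v-Z_z$ lies in the ball of radius $3\rho$ about $0$. Hence, by (1) and independence,
$$\Pr(v\notin Z')\le\exp(-c_0M\mu), \tag{6}$$
where $c_0>0$ depends only on $k$. We may assume that $8/c_0$ is an integer, and we take $M=8/c_0$.

Let $\mu'$ be the relative volume of $Z'$. By (6),
$$\mathbb E\mu'\ge1-\exp(-8\mu)\ge4\mu.$$
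On the other hand, $\mu'\le M\mu$ always. Therefore, $\Pr(\mu'\ge2\mu)\ge2/M$. The $\ell^2$ test points per box provide $\lfloor\ell^2/M\rfloor$ independent trials, so the induction step fails with probability at most $C\exp(-c\ell^2)$.

*Final iteration.* We have $\mu_r=1/8$, and $D_r$ is centered at $0$. Apply (6) once more with $D_{r+1}=D_r$, $M=\ell^2$, and $v=0$. Except with probability $\exp(-c_0\ell^2/8)$, the origin is covered with tolerance $((r+2)K_2\delta)^2\le K\ell^2\delta^2$. This is the assertion. Summing the failure probabilities over the at most $K\ell$ iterations, and decreasing $c$, completes the proof. □

### 4.4. Optimal Rates

**Theorem 4.2.** Let $F$ be strongly convex, and let $\varepsilon\in(0,1/2]$. There are a constant depth and a time $t$, depending only on $k,\Lambda,\varepsilon$, such that
$$\mathbb E\,T_t\le K\,\varepsilon^{-(k-1)}\log^C(1/\varepsilon)$$
and, with probability at least $1-\varepsilon$,
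$$e(A_t)\le\varepsilon,\qquad h(A_t,P)\le K\sqrt\varepsilon .$$

**Proof.** By (A2), each $p\in P$ is interior, so $\alpha^TDF(p)=0$ for some $\alpha\in\Sigma$. The function $\psi(v)=2\alpha^T(v-F(p))$ shows that $p$ is exposed at level $\infty$.

Tile $\mathbb R^k$ by cubes of side $4^{-\ell}$. For each cube meeting $F(P)$, choose one Pareto point with image in it. Apply Proposition 4.1 to these at most $K4^{k\ell}$ points. For $t=K_*\ell$, we obtain $e(A_t)\le K_3\ell^24^{-\ell}$, except with probability $K4^{k\ell}\exp(-c\ell^2)$. For $\ell\ge C\log\Lambda$, this probability is at most $4^{-\ell}$.

Choose the least such $\ell$ with $K_3\ell^24^{-\ell}\le\varepsilon$. Then $\ell\le C\log(\Lambda/\varepsilon)$ and $4^\ell\le K\ell^2/\varepsilon$. The cost bound follows from Proposition 3.1(b) and Theorem 3.1(b).

Suppose now that $e(A_t)\le\varepsilon$. For $p\in P$, some $z\in A_t$ has $F(z)\le F(p)+\varepsilon\mathbf 1$, so $|z-p|^2\le2\Lambda\varepsilon$. Conversely, let $x\in A_t$. The point $x-q(x)/\Lambda\in Q'$ improves all objectives by at least $|q(x)|^2/(2\Lambda)$, and some point of $A_t$ matches it up to $\varepsilon$. Since $x$ is nondominated, $|q(x)|^2\le2\Lambda\varepsilon$. If $\alpha$ is a weight vector defining $q(x)$, then the minimizer of $\alpha^TF$ is a Pareto point within distance $\Lambda|q(x)|$ of $x$. □

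In particular, the boxes of radius $K\sqrt\varepsilon$ centered at the points of $A_t$ form a tight covering of the entire Pareto set.

We turn to nonconvex problems. For $a\in\mathbb R^n$ and $a_0\in\mathbb R$, put
$$F_{a,a_0}(x)=F(x)+(\langle a,x\rangle+a_0|x|^2)\mathbf 1 .$$

**Lemma 4.3.** Let $F$ be analytic. For almost every $(a,a_0)$ such that (A2) holds, the problem $F_{a,a_0}$ has the following properties.

(a) For almost every $u$, the function $g_u$ has a minimizer which is exposed for some $\Lambda$ and some $b>0$.

(b) If a closed ball with rational center and radius contains a minimizer of some $g_u$, then it contains all minimizers of some $g_{u'}$.

**Proof.** (a) The minimum of $g_u$ over $Q'$ is a definable function of $(u,a,a_0)$. By (D2) and Fubini's theorem, it suffices to consider a point near which it is $C^2$. Fix $a_0$, denote the minimum by $\phi(u,a)$, and write $\tilde F=F_{a,a_0}$.

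Let $p$ be a minimizer; it lies in $Q$ by (A2). Since $\phi(u,a+s)\le\phi(u,a)+\langle s,p\rangle$ for all $s$, we have $\nabla_a\phi=p$. Put $\alpha=-\nabla_u\phi$. The function $\phi$ is globally Lipschitz and locally $C^2$. So there is $M>0$ such that, for all $d\in\mathbb R^k$ and $s\in\mathbb R^n$,
$$\phi(u+d,a+s)\ge\phi(u,a)-\alpha^Td+\langle s,p\rangle-M|d|^2-M|s|^2 .$$

Put $w=u+\phi(u,a)\mathbf 1$. If $x\in Q'$ and $d\ge\tilde F(x)-w$, the left-hand side is at most $\phi(u,a)+\langle s,x\rangle$. Choosing $s=(p-x)/(2M)$ gives
$$\alpha^Td+M|d|^2\ge|x-p|^2/(4M).$$
Define
$$\psi(v)=\min_{d\ge v-w}\big(\alpha^Td+M|d|^2\big)=\sum_i\Big[M\Big(v_i-w_i+\frac{\alpha_i}{2M}\Big)_+^2-\frac{\alpha_i^2}{4M}\Big].$$
This function is nondecreasing and has a Lipschitz gradient. The definable function $G=\psi\circ\tilde F$ satisfies $G(x)\ge|x-p|^2/(4M)$. Also $G(p)=0$, because $\tilde F(p)\le w$ allows $d=0$.

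Suppose that $|\nabla G(x)|<|x-p|/(8M\sqrt n)$ at points arbitrarily near $p$. By (D1) and (D2), this holds along a curve issuing from $p$ with monotone coordinates. The length of this curve up to a point $x$ is at most $\sqrt n\,|x-p|$. Integration gives $G(x)\le|x-p|^2/(8M)$, a contradiction. Hence, the gradient inequality of Definition 4.1 holds near $p$, and therefore on $\{G\le b\}$ for small $b$.

(b) Fix a ball with center $y$. Moving $(a,a_0)$ in the direction $(-2y,1)$ adds a positive multiple of $|x-y|^2$ to every $g_u$, up to a constant. After such a move, every minimizer of $g_u$ is at least as close to $y$ as any minimizer before the move. So each line in this direction contains at most one parameter at which the assertion fails for this ball. The exceptional set is definable, hence measurable, and it is null by Fubini's theorem. There are countably many balls. □

**Theorem 4.3.** Let $F$ be analytic. For almost every $(a,a_0)$ such that $F_{a,a_0}$ satisfies (A2), Algorithm 2.2 applied to $F_{a,a_0}$ with $\ell_t=\lceil t^{1/3}\rceil$ has almost surely the following properties.

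(a) $e(A_t)\to0$ and $h(A_t,\overline P)\to0$.

(b) For almost every $u\in\mathbb R^k$,
$$e(A_t,u)=O\big(T_t^{-1/(k-1)}\log^CT_t\big).$$
The implied constant may depend on the problem, on $u$, and on the run.

**Proof.** By Proposition 3.1(c) and Fubini's theorem, we may assume that the perturbed problem is $1$-thin. We also assume the conclusions of Lemma 4.3.

(a) Each box of level $0$ contains $Q$. So the test points are almost surely dense in $Q$, and $e(A_t)\to0$.

Let $W$ be the set of points of $Q$ at which no point of $Q$ is strictly better in all objectives. It is compact, contains $P$, and is the union of the sets of minimizers of the $g_u$. Every accumulation point of a sequence $x_t\in A_t$ lies in $W$. Otherwise, $e(A_t)\to0$ would force some $x_t$ to be dominated within $A_t$.

Conversely, let a closed rational ball $D$ meet $W$. By Lemma 4.3(b), it contains all minimizers of some $g_u$. One of them is a Pareto point, and the minimizers of $g_u$ over $A_t$ approach $D$. Since $D$ can be arbitrarily small, $W=\overline P$ and $h(A_t,W)\to0$.

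(b) Fix $u$ with an exposed minimizer $p$. By density of the test points, eventually $\min_{A_t}G\le b$. Depth $\ell$ is used in at least $\ell^2$ consecutive iterations, ending at time $\ell^3$. For large $\ell$, Proposition 4.1 therefore applies. By the Borel–Cantelli lemma, almost surely
$$e(A_{\ell^3},u)=O(\ell^24^{-\ell}).$$
Theorem 3.1(b), Markov's inequality, and the Borel–Cantelli lemma give
$$T_{(\ell+1)^3}\le\ell^C4^{(k-1)\ell}$$
for all large $\ell$. Hence, for $\ell^3\le t\le(\ell+1)^3$,
$$e(A_t,u)=O(\ell^CT_t^{-1/(k-1)}).$$
If $T_t\ge2^\ell$, this is the claim. If $T_t<2^\ell$, then $e(A_t,u)=O(2^{-\ell})=O(1/T_t)$, which is stronger. Finally, Fubini's theorem allows us to exchange "almost every $u$" and "almost surely". □

## 5. Examples

**Example 5.1. Optimality of the Exponent.** This is the usual counting argument; compare Ref. 16 for $k=2$. Let $x_0$ be the center of $Q$, let $p_i=x_0+\mathbf e_i/5$ with the unit vectors $\mathbf e_i$, and let $f_i(x)=|x-p_i|^2$. Then (A2) holds, and the Pareto points are $p(\alpha)=\sum\alpha_ip_i$, $\alpha\in\Sigma$. They satisfy
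$$f_i(p(\alpha))-f_j(p(\alpha))=2(\alpha_j-\alpha_i)/25 .$$
Suppose that all $\alpha_i\ge1/(2k)$ and that $F(z)\le F(p(\alpha))+\varepsilon\mathbf 1$. Since $p(\alpha)$ minimizes $\alpha^TF$, each $|f_i(z)-f_i(p(\alpha))|$ is at most $2k\varepsilon$. So $z$ determines $\alpha$ up to $C\varepsilon$, and $T$ points serve a set of such weights of measure at most $CT\varepsilon^{k-1}$.

Hence, $e(A)\le\varepsilon$ requires $|A|\ge c\,\varepsilon^{-(k-1)}$. Moreover, no sequence of sets of $T$ points has error $o(T^{-1/(k-1)})$ at almost every $u$, because the vectors $u=F(p(\alpha))+s\mathbf 1$ fill an open set. Small perturbations $F_{a,a_0}$ are scaled and translated copies of this problem, up to additive constants. Thus, no method which returns evaluated points can improve the exponent in Theorem 4.2 or Theorem 4.3.

**Example 5.2. The Role of Thinness.** Let $f_1(x)=x_1$ and $f_2(x)=-x_1$. No point dominates another, so Algorithm 2.1 keeps all $\delta^{-n}$ boxes. Thinness therefore cannot be omitted from Theorem 3.1. By Proposition 3.1(a), a random linear perturbation of inverse polynomial size already restores a polynomial bound with high probability.

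## 6. Conclusions

For a fixed number of objectives, selection by dominance has polynomial expected size on thin problems, without any bounding step. Under (A2), sampling all box levels turns this selection into a method for the entire Pareto set. For strongly convex problems, its cost is polynomial in the dimension and has the optimal exponent in the accuracy. For almost every perturbation of an analytic problem, the optimal exponent holds asymptotically at almost every point of the front.

Some restrictions remain. In the nonconvex case, our uniform bound needs a good starting set and has a larger exponent, while the optimal rate is only pointwise. Assumption (A2) excludes Pareto points on the boundary of the domain. Finally, the exponents $C$ have not been optimized, and we have not tested the practical performance of Algorithm 2.2.
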